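\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\tp}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\op}[1]{\lVert #1\rVert_2}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\hS}{\widehat\Sigma_s}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{\Large\bf A Short Proof of Posterior Contraction for\\ Subspace Factor Analysis, with a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace factor analysis (SUFA) splits the covariance matrices of several studies into a shared part and study-specific parts. The main theorem of Chandra, Dunson and Xu asserts a posterior contraction rate for the shared part. We show that this theorem is false as stated, and give a short proof of a corrected version. Under the original assumptions alone, the marginal covariances contract in Frobenius norm, faster than the asserted rate. The proof compares the likelihood with its value at the sample covariances, and needs no tests, sieves or sparsity estimates. An elementary matrix inequality then gives the original conclusion at the original rate, provided that three studies have quantitatively independent loadings and two of these are fitted with the right number of factors. Neither proviso can be deleted. The second can be met from the data by refitting once.
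\end{abstract}

\section{Introduction}

When several studies measure the same variables, one would like to know which part of the dependence among them is common to all the studies. The SUFA model of \citet{cdx}, henceforth CDX, addresses this question by placing the study-specific factor loadings in the span of the shared ones. Their main result (Theorem~2; all references are to the arXiv version) states that the posterior of the shared covariance contracts at an explicit rate $\varepsilon_n$, even if the numbers of factors are overspecified. Its proof follows the single-study analysis of \citet{pati}. It combines a small-ball estimate for sparse loadings, a sieve, tests on annuli, random matrix concentration and a general contraction theorem. We know of no other proof.

The theorem cannot be proved as printed. Its assumptions admit two parameter sequences that generate the same data distribution while their shared covariances stay at distance $8$. We therefore prove it under two additional identifiability conditions, and show that it fails if either is deleted. The prior, the growth conditions, the norm and the rate are unchanged.

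Our proof has two steps. The first needs no additional conditions. The assumptions of CDX force the dimension to be $o(n^{1/3})$, so the sample covariances are accurate. After division by its value at the sample covariances, the likelihood is $e^{-F}$, where $F$ is a nonnegative loss. A crude bound on the prior mass of one cube then confines the posterior to a sublevel set of $F$, and so locates every marginal covariance. The second step is deterministic: a dimension count shows that three marginal covariances determine the shared one in a Lipschitz manner.

Section~\ref{sec:model} recalls the model and examines its identifiability. Section~\ref{sec:rates} states the contraction results and the counterexamples, and Section~\ref{sec:disc} discusses their limits. Appendix~\ref{app:main} contains the whole proof of the corrected theorem. The remaining statements are proved in Appendix~\ref{app:other}.

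\section{The Bayesian Subspace Factor Model}\label{sec:model}

There is a fixed number $S$ of studies. The data $\Dn$ consist of independent vectors $Y_{s,i}\sim\mathrm N_d(0,\Sigma_s)$, for $i\le n_s$ and $s\le S$, where $n=\sum_s n_s$ and
\[
\Sigma_s=\Sigma+\Gamma_s,\qquad
\Sigma=\Lambda\Lambda\tp+\Delta,\qquad
\Gamma_s=\Lambda A_sA_s\tp\Lambda\tp .
\]
Here $\Lambda$ is $d\times q$, $A_s$ is $q\times q_s$, and $\Delta=\diag(\delta_1^2,\dots,\delta_d^2)$ is positive definite. The dimensions satisfy $q_s\ge1$ and $\sum_sq_s\le q$. We call $\Sigma_s$, $\Sigma$ and $\Gamma_s$ the marginal, shared and study-specific covariances. The Euclidean, spectral and Frobenius norms are written $|\cdot|$, $\op\cdot$ and $\fro\cdot$.

\paragraph{Related works:}
\citet{devito} and \citet{mauri} identify the shared part of a multi-study factor model by requiring the shared and study-specific loadings to be jointly linearly independent. \citet{gu} require this within each study, and recover the shared loading space as an intersection. These conditions never hold in SUFA, where the columns of $\Lambda A_s$ lie in the span of $\Lambda$.

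The statistical ideas that we use are classical. Bounding the denominator of the posterior by the prior mass of a neighborhood is standard \citep{ggv,sw}. Controlling the numerator through a maximized likelihood ratio, in place of a test, appears in \citet{sw} and \citet{wh}. The loss $F$ is built from Stein's loss \citep{js}. Our contributions are the observation that these tools suffice here, the stability inequality below, and the counterexamples.

\subsection{Identifiability of the Shared Covariance}

Variation can sometimes be moved between $\Sigma$ and the $\Gamma_s$ without changing any $\Sigma_s$, which CDX call \emph{information switching}. This can happen even when no two studies have a specific direction in common. For an example, put
\begin{equation}\label{eq:example}
L_\pm=\begin{bmatrix}2&\mp1\\ \mp1&2\end{bmatrix},\quad
b_{s,\pm}=\begin{bmatrix}s\\ \pm4/s\end{bmatrix},\quad\text{so that}\quad
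L_\pm^2+b_{s,\pm}b_{s,\pm}\tp=\begin{bmatrix}5+s^2&0\\0&5+16/s^2\end{bmatrix}.
\end{equation}
The sum does not depend on the sign, although $\op{L_+^2-L_-^2}=8$ and the vectors $b_{1,\pm},b_{2,\pm},\dots$ are pairwise linearly independent. Joint independence of three studies does prevent switching, in the following quantitative sense.

\begin{lemma}[Stability]\label{lem:stable}
Let $B=[B_1\ B_2\ B_3]$ have full column rank, with smallest and largest singular values $\sigma$ and $\beta$. Let $E$ be symmetric, and let $\Gamma_1,\Gamma_2,\Gamma_3$ be positive semidefinite with $\rank\Gamma_s\le\rank B_s$ for $s=1,2$. If
\[
\op{\Gamma_s-B_sB_s\tp-E}\le\eta\le\sigma^2/42\qquad(s=1,2,3),
\]
then $\op E\le84\,\beta^2\eta/\sigma^2$.
\end{lemma}

The case $\eta=0$ settles generic identifiability. CDX assert this for every $S$ on the basis of their Theorem~1, but it requires $S\ge3$.

\begin{proposition}[Generic identifiability]\label{prop:generic}
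Suppose that $\Lambda$ and $[A_1\ \cdots\ A_S]$ have full column rank. Then $\Sigma_1,\dots,\Sigma_S$ determine $\Sigma$, among parameters of the same dimensions, if and only if $S\ge3$.
\end{proposition}

\subsection{Prior Specification}

We use the prior of the CDX theorem. The matrices $\Lambda,A_1,\dots,A_S,\Delta$ are independent. The entries of each $A_s$ are iid $\mathrm N(0,b_A)$ and the $\log\delta_j^2$ are iid $\mathrm N(\mu_\delta,\sigma_\delta^2)$, with fixed hyperparameters. The loadings have the Dirichlet--Laplace prior of \citet{dl} with $a=1/(dq)$. That is, $\phi\sim\mathrm{Dir}(a,\dots,a)$ and $\tau\sim\mathrm{Ga}(dqa,1/2)$ are independent, and given these the entries of $\Lambda$ are independent Laplace variables with scales $\tau\phi_{jh}$. By the gamma representation of the Dirichlet law, the scales are iid $\mathrm{Ga}(a,1/2)$. Hence the entries of $\Lambda$ are iid with density
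\begin{equation}\label{eq:dl}
\int_0^\infty\frac{e^{-|x|/\xi}}{2\xi}\,\frac{\xi^{a-1}e^{-\xi/2}}{2^a\,\Gamma(a)}\,d\xi\ \ge\ \frac{a}{16e}\,e^{-|x|}.
\end{equation}
For the inequality, restrict to $1\le\xi\le2$ and use $a\Gamma(a)=\Gamma(1+a)\le1$.

\section{Posterior Contraction Rates}\label{sec:rates}

All dimensions and parameters may depend on $n$, and inequalities are meant for large $n$. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of $n$, and $x\asymp y$ if also $y\lesssim x$. The prior is $\Pi$, and $\E_0$ is expectation under the true law. A property holds \emph{with high posterior probability} if $\E_0\Pi(\text{it fails}\mid\Dn)\to0$.

\paragraph{Data-generating mechanism:}
The true parameters $\Lambda_0,A_{0s},\Delta_0$ have latent dimensions $q_0,q_{0s}$ and covariances $\Sigma_{0s}=\Sigma_0+\Gamma_{0s}$. The following are the conditions of CDX, with $k$ in place of their sparsity level $s_n$ and with $c=c_n>0$.
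\begin{enumerate}[label=(C\arabic*),itemsep=0pt,leftmargin=3em]
\item $\liminf n_s/n>0$ for every $s$.
\item $k,d,q_0,q_{0s}$ are positive integers with $\sum_sq_{0s}\le q_0<d$.
\item $\Lambda_0$ has full rank and $k$-sparse columns, $\op{\Lambda_0}^2=o(c/q_0)$, and $\max_s\op{A_{0s}}^2=o(q_0)$.
\item $\max_j\delta_{0j}^2=o(c)$ and $\min_j\delta_{0j}^2>\delta_{\min}^2$, a positive constant.
\item $d\max\{(\log c)^2,\log d\}=o\{c^2kq_0\log(dq_0)\}$.
\end{enumerate}

\paragraph{The fitted model:}
The fitted dimensions satisfy $q\ge q_0$ and $q_s\ge q_{0s}$. Put
\[
T=c^2kq_0\log(dq),\qquad
\varepsilon_n=c^6\sqrt{\frac{\{kq_0\log(dq)\}^3}{n}}=\frac{c^3T^{3/2}}{\sqrt n}.
\]
In this notation the remaining conditions of CDX are as follows.
\begin{enumerate}[label=(D\arabic*),itemsep=0pt,leftmargin=3em]
\item $q^2=o(c^2kq_0)$ and $\varepsilon_n\to0$.
\item $\displaystyle n\lesssim\log(dq)\,\min\Big\{\frac{c}{kq_0^3}(dq)^{c^2},\ k\,e^{T/q^2},\ \frac{kq_0}{(\log c)^2}\,e^{T/d}\Big\}$.
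\end{enumerate}
CDX also take $c$, $k$ and the dimensions to be increasing in $n$. This must mean nondecreasing, since a strictly increasing integer sequence $q_0$ would violate (D1). Our counterexamples respect this requirement, and our positive results do not use it.

\paragraph{Contraction results:}
Theorem~2 of CDX asserts that (C1)--(C5) and (D1)--(D2) imply
\begin{equation}\label{eq:claim}
\lim_{n\to\infty}\E_0\,\Pi\big(\op{\Sigma-\Sigma_0}>M\varepsilon_n\mid\Dn\big)=0
\end{equation}
for a large constant $M$. What these conditions do imply is contraction of the marginal covariances.

\begin{theorem}[Marginal covariances]\label{thm:marginal}
Under (C1)--(C5) and (D1)--(D2), there is a constant $C$ such that, with high posterior probability,
\[
\max_s\fro{\Sigma_s-\Sigma_{0s}}\le C\,\frac{cT}{\sqrt n}=\frac{C\,\varepsilon_n}{c^2\sqrt T}.
\]
\end{theorem}

The corresponding statement in Section~S.2 of CDX has the spectral norm and the rate $\varepsilon_n$, so both are improved. To pass to the shared covariance, we ask that for some labeling of the studies:
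\begin{enumerate}[label=(I\arabic*),itemsep=0pt,leftmargin=3em]
\item $S\ge3$, and the smallest singular value $\sigma$ of $\Lambda_0[A_{01}\ A_{02}\ A_{03}]$ satisfies $\sigma^2\gtrsim1/(c\sqrt T)$.
\item $q_1=q_{01}$ and $q_2=q_{02}$.
\end{enumerate}
Condition (I1) allows $\sigma\to0$. Condition (I2) allows $q$ and $q_3,\dots,q_S$ to be overspecified.

\begin{theorem}[Contraction rate]\label{thm:main}
Under (C1)--(C5), (D1)--(D2) and (I1)--(I2), the limit \eqref{eq:claim} holds for every $M>0$. The same is true with $\Gamma_s-\Gamma_{0s}$ in place of $\Sigma-\Sigma_0$, for every $s\le S$.
\end{theorem}

These are the conclusions of Theorem~2 and Corollary~1 of CDX. The next result shows that neither added condition can be deleted.

\begin{proposition}[Counterexamples]\label{prop:false}
In each of the following cases there are sequences that satisfy (C1)--(C5) and (D1)--(D2), but for which \eqref{eq:claim} fails for every $M$:
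\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $S\ge1$ is arbitrary, all fitted dimensions are correct, and the $A_{0s}$ have full column rank and column spaces that meet pairwise only at $0$;
\item $S\ge3$ is arbitrary and (I1) holds with $\sigma=1$.
\end{enumerate}
\end{proposition}

Part (a) also locates an error in the original argument. The type II error bound for the tests in Section~S.2 of CDX uses $\op{\Sigma_s-\Sigma_{0s}}\ge\op{\Sigma-\Sigma_0}$. For the two parameters built from \eqref{eq:example}, the left side is $0$ and the right side is $8$.

Although (I2) refers to the true dimensions, they need not be known in advance.

\begin{corollary}[Unknown dimensions]\label{cor:refit}
Assume (C1)--(C5), (D1)--(D2) and (I1). Take one posterior draw, and count the eigenvalues of $\Sigma_1-\Sigma_2$ above $n^{-1/6}$ and below $-n^{-1/6}$. Refit the model with these two counts as $q_1$ and $q_2$. Then the refitted posterior satisfies the conclusions of Theorem~\ref{thm:main}, with the expectation also taken over the draw.
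\end{corollary}

\section{Discussion}\label{sec:disc}

The proof uses only a lower bound on the prior density near the truth. It does not use the sparsity of $\Lambda_0$, condition (C5), or the first entry of the minimum in (D2). This economy is possible because, as CDX remark, their conditions make $d$ grow more slowly than $n$. The argument does not reach the regime $d\gg n$ of \citet{pati}.

Conditions (I1) and (I2) are sufficient and cannot be deleted, but we do not claim that they are the weakest possible. In particular, the example in Proposition~\ref{prop:false}(b) has $q>d$. The hypotheses of the CDX theorem allow this, although their practical recommendations do not. We leave open whether (I1) alone gives \eqref{eq:claim}, without refitting, under milder overspecification.

\appendix
\section{Appendix}
\subsection{Proofs of Main Results}\label{app:main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:marginal}]
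\emph{Preliminaries.} By (C4), $c\to\infty$. Hence $c,q_0\le T$, and (D1) gives $T^3=o(n)$. The last two entries in (D2) give $n\lesssim Te^{T/q^2}$ and $n\lesssim Te^{T/d}$. Taking logarithms, and using (C3)--(C4) for the second statement, we get
\begin{equation}\label{eq:sizes}
(d+q^2)\log n\lesssim T,\qquad \delta_{\min}^2I\preceq\Sigma_{0s}\preceq cI .
\end{equation}

For positive definite $X$ and $Y$, let
\[
\ell(X,Y)=\tr(Y^{-1}X)-\log\det(Y^{-1}X)-d,\qquad
\rho(X,Y)=\fro{X^{-1/2}(Y-X)X^{-1/2}}.
\]
Each of $\ell(X,Y)$, $\rho(X,Y)^2$ and $\rho(Y,X)^2$ is a sum of $f(x)$ over the eigenvalues $x$ of $X^{-1}Y$, with $f(x)=x^{-1}-1+\log x$, $(x-1)^2$ and $(x^{-1}-1)^2$ respectively. All three functions are nonnegative, comparable to $(x-1)^2$ on $[1/2,2]$, and bounded away from zero elsewhere. So if any one of the sums is below a suitable absolute constant, then all the eigenvalues lie in $[1/2,2]$ and
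\begin{equation}\label{eq:compare}
\ell(X,Y)\asymp\rho(X,Y)^2\asymp\rho(Y,X)^2 .
\end{equation}

\emph{The sample covariances.} Put $\hS=n_s^{-1}\sum_iY_{s,i}Y_{s,i}\tp$ and $r=T/\sqrt n\to0$. Let $\Omega$ be the event that $\rho(\Sigma_{0s},\hS)\le r$ for all $s$. Summing the variances of the entries gives $\E_0\,\rho(\Sigma_{0s},\hS)^2=d(d+1)/n_s$. By Markov's inequality, (C1) and \eqref{eq:sizes}, $\Omega$ fails with probability $O(d^2/T^2)=o(1)$. We work on $\Omega$, where \eqref{eq:sizes} and \eqref{eq:compare} give
\begin{equation}\label{eq:sample}
\tfrac12\delta_{\min}^2I\preceq\hS\preceq2cI,\qquad\rho(\hS,\Sigma_{0s})\lesssim r .
\end{equation}

\emph{One cube.} List the entries of $\Lambda$ and of the $A_s$, together with the $\log\delta_j^2$, in a vector $\theta\in\R^p$. Define $\theta_0$ in the same way after padding $\Lambda_0$ and the $A_{0s}$ with zeros, which leaves $\Sigma_{0s}$ unchanged. We have $p\le(d+q^2)^2$, so (C2)--(C4) and \eqref{eq:sizes} give
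\[
p\log n\lesssim T^2,\qquad dq\le p\le n,\qquad
|\theta_0|^2\lesssim c+q_0^2+d(\log n)^2\lesssim T^2 .
\]
Let $Q$ be the cube of side $n^{-2}$ centered at $\theta_0$. The coordinates of $\theta$ are independent under $\Pi$. Each is either Gaussian or covered by \eqref{eq:dl} with $a\ge1/n$, so each has density at least $n^{-2}e^{-Cx^2}$. Hence
\begin{equation}\label{eq:mass}
-\log\Pi(Q)\le4p\log n+C\sup_{\theta\in Q}|\theta|^2\lesssim T^2 .
\end{equation}
On $Q$, the quantities $\op\Lambda^2$, $\op{A_s}^2$ and $\op\Delta$ are $O(T)$. By the product rule, $\theta\mapsto\Sigma_s$ is therefore Lipschitz on $Q$, with constant $O(T^{3/2})$ for the Frobenius norm. Thus $\fro{\Sigma_s-\Sigma_{0s}}\lesssim T^{3/2}\sqrt p\,n^{-2}\le1/n$, and \eqref{eq:sample} yields
\begin{equation}\label{eq:oncube}
\rho(\hS,\Sigma_s)\le\rho(\hS,\Sigma_{0s})+2\delta_{\min}^{-2}\fro{\Sigma_s-\Sigma_{0s}}\lesssim r\qquad(\theta\in Q).
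\end{equation}

\emph{Bayes' formula.} As a function of $\theta$, the likelihood is proportional to $e^{-F}$, where
\[
F(\theta)=\tfrac12\sum_sn_s\,\ell(\hS,\Sigma_s)\ge0 .
\]
By \eqref{eq:compare} and \eqref{eq:oncube}, $F\lesssim nr^2=T^2$ on $Q$. Together with \eqref{eq:mass}, this gives a constant $C_0$ such that
\begin{equation}\label{eq:evidence}
\int e^{-F}\,d\Pi\ge e^{-C_0T^2}.
\end{equation}
Consequently
\[
\Pi\{F>(C_0+1)T^2\mid\Dn\}\le e^{-(C_0+1)T^2}e^{C_0T^2}=e^{-T^2}\to0 .
\]
If $F\le(C_0+1)T^2$, then (C1) gives $\ell(\hS,\Sigma_s)\lesssim r^2$ for each $s$, so $\rho(\hS,\Sigma_s)\lesssim r$ by \eqref{eq:compare}. By \eqref{eq:sample},
\[
\fro{\Sigma_s-\Sigma_{0s}}\le\op{\hS}\{\rho(\hS,\Sigma_s)+\rho(\hS,\Sigma_{0s})\}\lesssim cr.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
Complete $B$ to a square matrix $V$ by appending mutually orthogonal columns of length $\sigma$, orthogonal to those of $B$. The singular values of $V$ lie in $[\sigma,\beta]$. The map $X\mapsto V^{-1}X(V^{-1})\tp$ sends the $B_sB_s\tp$ to mutually orthogonal coordinate projections $P_s$. Let $G_s$ and $D$ be the images of $\Gamma_s$ and $E$, and put $\gamma=\eta/\sigma^2\le1/42$ and $g=2+\op D$. Then
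\[
\op{G_s-P_s-D}\le\gamma,\qquad 0\preceq G_s\preceq gI,\qquad \op E\le\beta^2\op D .
\]
It suffices to show that $\op D\le84\gamma$.

Take $t\in\{2,3\}$ and a nonzero $x\in\ker P_1\cap\ker P_t$. The space $\ran P_1+\R x$ has dimension greater than $\rank G_1$. It therefore contains a nonzero $v=y+\alpha x$ with $y\in\ran P_1$ and $G_1v=0$. Since $P_1v=y$ and $P_tv=0$,
\[
0\ge v\tp(G_1-G_t)v\ge|y|^2-2\gamma(|y|^2+\alpha^2|x|^2).
\]
So $\alpha\ne0$. Scaling to $\alpha=1$ gives $|y|^2\le3\gamma|x|^2$. As $G_1x=-G_1y$, we obtain $x\tp G_1x=y\tp G_1y\le3\gamma g|x|^2$.

Any $x\in\ker P_1$ is the orthogonal sum of $P_2x$ and $x-P_2x$. The last bound applies to these with $t=3$ and $t=2$ respectively, so $0\le x\tp G_1x\le6\gamma g|x|^2$. The same argument works with the indices $1$ and $2$ exchanged. Writing $e(x)=x\tp Dx$ and $h=7\gamma g$, we conclude that
\[
|e(x)|\le h|x|^2\ \text{ on }\ker P_1\cup\ker P_2,\qquad e(x)\ge-h|x|^2\ \text{ on }\ker P_3,
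\]
where the second bound follows from $G_3\succeq0$.

Now write a unit vector as $z=x_1+x_2+w$, with $x_s=P_sz$. Since $x_1\mp x_2\in\ker P_3$,
\[
\pm2x_1\tp Dx_2=e(x_1)+e(x_2)-e(x_1\mp x_2)\le2h(|x_1|^2+|x_2|^2).
\]
It follows that
\[
|e(z)|=\big|e(x_1+w)+e(x_2+w)-e(w)+2x_1\tp Dx_2\big|\le3h(|x_1|^2+|x_2|^2+|w|^2)=3h .
\]
Thus $\op D\le21\gamma(2+\op D)\le42\gamma+\op D/2$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:stable} with $B_s=\Lambda_0A_{0s}$ and $E=\Sigma_0-\Sigma$. The rank conditions hold by (I1)--(I2), and $\beta^2=o(c)$ by (C3). Moreover $\Gamma_s-B_sB_s\tp-E=\Sigma_s-\Sigma_{0s}$. By Theorem~\ref{thm:marginal} we may take $\eta=CcT/\sqrt n$ with high posterior probability. Condition (I1) gives $\eta/\sigma^2\lesssim\varepsilon_n/c\to0$, so the lemma applies and
\[
\op{\Sigma-\Sigma_0}\le84\beta^2\eta/\sigma^2=o(\varepsilon_n).
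\]
Finally, $\op{\Gamma_s-\Gamma_{0s}}\le\eta+\op{\Sigma-\Sigma_0}=o(\varepsilon_n)$ for every $s$.
\end{proof}

\subsection{Counterexamples and Remaining Proofs}\label{app:other}

\begin{proof}[\bf Proof of Proposition~\ref{prop:generic}]
For $S\ge3$, apply Lemma~\ref{lem:stable} as in the preceding proof, with $\eta=0$. For $S\le2$, let $x$ and $y$ be the first columns of $A_1$ and $A_2$, with $y=0$ if $S=1$. Form $A_s(t)$ by replacing these columns with their hyperbolic rotation, $x\cosh t+y\sinh t$ and $x\sinh t+y\cosh t$. For each $s$,
\[
A_s(t)A_s(t)\tp-A_sA_s\tp=K_t:=\sinh^2t\,(xx\tp+yy\tp)+\sinh t\cosh t\,(xy\tp+yx\tp).
\]
For small $t\ne0$ we have $K_t\ne0$ and $I-K_t\succ0$. The parameters $\Lambda(I-K_t)^{1/2}$, $(I-K_t)^{-1/2}A_s(t)$ and $\Delta$ have the same marginal covariances as before. Their shared covariance is $\Sigma-\Lambda K_t\Lambda\tp\ne\Sigma$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:false}]
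In both examples let $m=\lceil\log n\rceil$, $n_s/n\to1/S$, $c=m^2$, $q_{0s}=m$ and $\Delta_0=I$, and let $u=m^{-1/2}(1,\dots,1)\tp\in\R^m$. We will have
\[
k\asymp q_0\asymp m,\qquad d\asymp m^2,\qquad q\lesssim m^2,\qquad \op{\Lambda_0}+\max_s\op{A_{0s}}\lesssim1 .
\]
Conditions (C1)--(C4) will be immediate. Since $c^2kq_0\asymp m^6$, (C5) and (D1) hold, and $T$ and $\sqrt n\,\varepsilon_n$ are bounded by powers of $\log n$. Each entry of the minimum in (D2) has logarithm $\gtrsim m^2$, so (D2) holds as well.

(a) Take $q=q_0=2Sm$, $q_s=m$, $d=2Sm^2$ and $k=2m$. With the matrices in \eqref{eq:example}, define two true parameters by
\[
\Lambda_0^\pm=\begin{bmatrix}I_m\otimes L_\pm&0\\0&I_{(S-1)m}\otimes L_+\end{bmatrix}\otimes u,\qquad
A_{0s}^\pm=\begin{bmatrix}I_m\otimes(L_\pm^{-1}b_{s,\pm})\\0\end{bmatrix}.
\]
The stated properties of the $A_{0s}^\pm$ follow from the pairwise independence of the $b_{s,\pm}$. By \eqref{eq:example}, $\Sigma_{0s}^+=\Sigma_{0s}^-$ for all $s$, while $\op{\Sigma_0^+-\Sigma_0^-}=8$. The data have the same law under both parameters, and the balls of radius $M\varepsilon_n$ about $\Sigma_0^+$ and $\Sigma_0^-$ are eventually disjoint. Their expected posterior masses cannot both tend to $1$. As \eqref{eq:claim} persists when $M$ increases, one of the two sequences violates it for every $M$.

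(b) Take $q_0=Sm$, $d=Sm^2$, $k=m$, $\Lambda_0=I_{Sm}\otimes u$ and $[A_{01}\ \cdots\ A_{0S}]=I_{Sm}$, so that $\sigma=1$. Fit the model with $q_s=d+1$ and $q=S(d+1)$. Then $G=\Lambda\Lambda\tp$ is almost surely invertible. With $H_s=G^{-1/2}\Gamma_sG^{-1/2}$,
\[
\Sigma_s=G^{1/2}(I+H_s)G^{1/2}+\Delta,
\]
so we may use $(\Lambda,H_1,\dots,H_S,\Delta)$ as the parameter. Given $\Lambda$, the columns of $G^{-1/2}\Lambda A_s$ are iid $\mathrm N_d(0,b_AI)$ under the prior. Hence the $H_s$ are independent Wishart matrices with $d+1$ degrees of freedom, independent of $(\Lambda,\Delta)$. Their joint density on the positive definite cones is proportional to $e^{-W/(2b_A)}$, where $W=\sum_s\tr H_s\sim b_A\chi^2_{dq}$. On $\Omega$, the bound $F\ge0$, \eqref{eq:evidence} and Markov's inequality for $e^{W/(4b_A)}$ give
\[
\Pi(W>T^3\mid\Dn)\le e^{C_0T^2}\,2^{dq/2}\,e^{-T^3/(4b_A)}\to0 .
\]
If \eqref{eq:claim} held, the expected posterior mass of $U=\{\op{\Sigma-\Sigma_0}\le M\varepsilon_n,\ W\le T^3\}$ would therefore tend to $1$.

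Put $t=T^{-3}$ and consider the injective map
\[
\Phi:\quad\Lambda\mapsto\Lambda/\sqrt{1+t},\qquad H_s\mapsto(1+t)H_s+tI,\qquad\Delta\mapsto\Delta .
\]
It preserves every $\Sigma_s$, and its Jacobian is $(1+t)^{\{Sd(d+1)-dq\}/2}=1$. It does not decrease the prior density of $\Lambda$, since the integral in \eqref{eq:dl} decreases in $|x|$. On $U$ it multiplies the density of the $H_s$ by $e^{-t(W+Sd)/(2b_A)}\ge e^{-1/b_A}$. Thus
\[
\Pi(\Phi(U)\mid\Dn)\ge e^{-1/b_A}\,\Pi(U\mid\Dn).
\]
On $U$, the $(1,2)$ entry of $\Sigma$ is within $M\varepsilon_n$ of $1/m$, and $\Phi$ divides this entry by $1+t$. Since $m\varepsilon_n=o(t)$, the sets $U$ and $\Phi(U)$ are eventually disjoint. Hence $\Pi(U\mid\Dn)\le(1+e^{-1/b_A})^{-1}$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:refit}]
With $B=\Lambda_0[A_{01}\ A_{02}]$, we have $\Sigma_{01}-\Sigma_{02}=B\diag(I,-I)B\tp$. By Sylvester's law of inertia this matrix has $q_{01}$ positive and $q_{02}$ negative eigenvalues. They are at least $\sigma^2$ in modulus, because the singular values of $B$ are at least $\sigma$. By (D1), $c^2T=o(n^{1/3})$. Hence $cT/\sqrt n=o(n^{-1/6})$, and (I1) gives $n^{-1/6}=o(\sigma^2)$. A symmetric perturbation moves each ordered eigenvalue by at most its spectral norm, so by Theorem~\ref{thm:marginal} both counts are correct with probability tending to $1$. On that event the refitted posterior is the one in Theorem~\ref{thm:main}, since $\varepsilon_n$, (D1) and (D2) do not involve $q_1$ or $q_2$.
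\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bhattacharya et~al.(2015)]{dl}
Bhattacharya, A., Pati, D., Pillai, N.~S., and Dunson, D.~B. (2015). Dirichlet--Laplace priors for optimal shrinkage. \emph{Journal of the American Statistical Association}, 110, 1479--1490.

\bibitem[Chandra et~al.(2025)]{cdx}
Chandra, N.~K., Dunson, D.~B., and Xu, J. (2025). Inferring covariance structure from multiple data sources via subspace factor analysis. \emph{Journal of the American Statistical Association}, 120, 1239--1253. arXiv:2305.04113.

\bibitem[De~Vito et~al.(2019)]{devito}
De~Vito, R., Bellio, R., Trippa, L., and Parmigiani, G. (2019). Multi-study factor analysis. \emph{Biometrics}, 75, 337--346.

\bibitem[Ghosal et~al.(2000)]{ggv}
Ghosal, S., Ghosh, J.~K., and van~der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

\bibitem[Gu et~al.(2026)]{gu}
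Gu, Y., Liao, K., and Cai, T. (2026). Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209.

\bibitem[James and Stein(1961)]{js}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 361--379.

\bibitem[Mauri et~al.(2025)]{mauri}
Mauri, L., Anceschi, N., and Dunson, D.~B. (2025). Spectral decomposition-assisted multi-study factor analysis. arXiv:2502.14600.

\bibitem[Pati et~al.(2014)]{pati}
Pati, D., Bhattacharya, A., Pillai, N.~S., and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Annals of Statistics}, 42, 1102--1130.

\bibitem[Shen and Wasserman(2001)]{sw}
Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{Annals of Statistics}, 29, 687--714.

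\bibitem[Walker and Hjort(2001)]{wh}
Walker, S. and Hjort, N.~L. (2001). On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63, 811--821.

\end{thebibliography}
\end{document}
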